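# Markov Decision Processes With Delays and Compressed State Augmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov decision process (MDP) with total delay $d$ can be reduced to an MDP without delays, but the number of states grows exponentially with $d$. We derive approximate reductions whose size is polynomial in $d$ when the number of system states is fixed. They need no mixing or smoothness assumption, and their size does not depend on the discount factor. For any fixed $\eta>0$, their optimal policies come within $\varepsilon$, in cost per stage, of the best policy for delay $(1+\eta)d$. The factor $1+\eta$ can be dropped for the average cost of any fixed MDP. For fixed $\varepsilon$, it can also be dropped at every discount factor if the system can be paused. It cannot be dropped in general: with 14 system states, competing with delay $d+\ell$ may require $2^{\Omega(d/(\ell+1))}$ states. We also obtain the $(1+\eta)$ guarantee for bounded, in-order random delays that are independent of the system. The size is then polynomial in the maximum delay for the discounted serial model of Katsikopoulos and Engelbrecht, with a fixed bound on the gaps between observations. It is quasi-polynomial for delays driven by an observed finite Markov chain.**

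***Index Terms*—Average cost, delays, finite-state controllers, Markov decision processes (MDPs), state augmentation.**

## I. Introduction

A Markov decision process (MDP) $\langle S,A,P_A,g\rangle$ consists of a set $S$ of $n$ states, a finite set $A$ of actions, a stochastic matrix $P_a$ for each action, and a cost function $g$, which we scale to take values in $[0,1]$; see Puterman [1]. We put $\Lambda=1+\lceil\ln(1/p)\rceil$, where $p$ is the smallest positive transition probability. The system starts from a known state $s_0$. For $0<\gamma<1$, the cost per stage of a policy $\pi$ is
$$J_\gamma(\pi)=(1-\gamma)\,E_\pi\Big[\sum_{k\ge0}\gamma^k g(s_k,a_k)\Big].$$
We write $J_1(\pi)$ for the upper limit of the expected average cost.

In many applications, the decision maker learns the state late, or the actions take effect late. For example, a sender in a communication network may adjust its rate thousands of times before it sees the effect of the first adjustment. Costs may be delayed too. We assume throughout that they arrive no earlier than the corresponding states, so policies may ignore them.

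Altman and Nain [2] and Bertsekas [3] removed constant observation and action delays by appending the pending actions to the last observed state. Katsikopoulos and Engelbrecht [4] showed that the two delays add up and that the original costs can be retained. Their reduction has $n|A|^d$ states for total delay $d$. They also introduced a serial model of random delays, and proposed average costs as a topic for further work. Bouteiller *et al.* [5], Chen *et al.* [6], and Lee and Jamieson [7] treated other random delays. The last two papers give polynomial regret bounds, but their augmented processes remain exponentially large.

Smaller descriptions have come with restrictions. Walsh *et al.* [8] proved that the general planning problem is hard, and treated deterministic and mildly stochastic systems. Liotet *et al.* [9] assumed smoothness. Lee, Kim, and Han [10] merged augmented states that predict similar current states. Their reduction is exact for deterministic systems, and otherwise its error bound diverges as $\gamma\to1$. For general partially observable MDPs, even approximating the optimal average cost is undecidable [11].

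This leaves two questions. First, can the exponential state space be avoided for arbitrary dynamics and arbitrarily long horizons? Second, what must be given up in exchange?

To make these precise, call a finite MDP without delays a *reduced process* if it has action set $A$ and the decision maker can update its state from the previous state, the last action, and the newly arrived data. An *optimal policy* of a reduced process is stationary, deterministic, and optimal from every state. For $\gamma=1$ we mean a Blackwell optimal policy, i.e., one that is optimal for all discount factors close enough to 1. Such a policy always exists [1]. We judge a reduced process by the cost of its optimal policies in the real system.

We show that, for fixed $n$, polynomial size suffices if the decision maker competes with one whose delay is longer by a small fraction. We also show that some such concession is necessary. Section II develops the main tool. Sections III and IV treat constant and random delays, Section V gives the lower bound, and Section VI is a summary. Constants in $O(\cdot)$ are absolute.

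## II. Sparse Observations

We will replace stretches of pending actions by rounded products of their transition matrices. Rounding such products on a logarithmic scale goes back at least to Dwork and Stockmeyer [12]. It is also known that relative errors of size $\delta$ in the transition probabilities change values by $O(\delta)$ times the number of states, uniformly in $\gamma$; see Freidlin and Wentzell [13] and Solan [14].

These two ideas cannot simply be combined, because rounding to precision $\delta$ creates more than $1/\delta$ states. We therefore first prove a bound in which the number of states is replaced by a number of coarse classes that does not depend on $\delta$.

### A. A Perturbation Bound

A *terminating MDP* has a finite state space $Z\cup\{\mathbf 0,\mathbf 1\}$. The states $\mathbf 0$ and $\mathbf 1$ are absorbing, and every action in every state leads to this pair with positive probability. The objective is to minimize the probability of absorption at $\mathbf 1$.

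Let $V$ be the optimal value, so that $V(\mathbf 0)=0$ and $V(\mathbf 1)=1$. Let $\pi$ be a stationary deterministic policy that is optimal from every state. Fix $T\ge1$, and let $\mu_z$ be the law of the state after $T$ stages of $\pi$ from $z$.

*Lemma 1:* Suppose that $Z$ is partitioned into at most $N$ classes with the following property. Whenever $z$ and $z'$ share a class, some policy started at $z'$ has, after $T$ stages, a law $\mu'$ with
$$|\mu'(y)-\mu_z(y)|\le \tfrac14\,\mu_z(y)\quad\text{for all }y. \tag{1}$$
Let $0<\varepsilon\le1$, and let $Q$ be a stochastic matrix with
$$|Q(z,y)-\mu_z(y)|\le \frac{\varepsilon}{4N}\,\mu_z(y)\quad\text{for all }z,y. \tag{2}$$
Then the chain with matrix $Q$, started at $z$, is absorbed at $\mathbf 1$ with probability at most $V(z)+\varepsilon$.

*Proof:* Optimality gives $V(z)=\sum_y\mu_z(y)V(y)$. Put
$$\sigma(z)=\sum_y\mu_z(y)\,|V(y)-V(z)|.$$
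Let $z'$ share a class with $z$. From $z'$ one may follow the policy in (1) for $T$ stages and then act optimally. Hence
$$V(z')-V(z)\le\sum_y\big(\mu'(y)-\mu_z(y)\big)\big(V(y)-V(z)\big)\le\sigma(z)/4 .$$
Let $v_c$ be the maximum of $V$ on class $c$. For $z\in c$, we have shown that $0\le v_c-V(z)\le\sigma(z)/4$. The triangle inequality now gives
$$\sum_y\mu_z(y)\,|V(y)-v_c|\ge\tfrac34\sigma(z)\ge|V(z)-v_c|+\tfrac12\sigma(z). \tag{3}$$

Define
$$\psi(t)=t-\frac{\varepsilon}{N}\sum_c|t-v_c|.$$
On $[0,1]$, this function is 2-Lipschitz and satisfies $t-\varepsilon\le\psi(t)\le t$. Applying (3) to the class of $z$, and Jensen's inequality to every other class, we get
$$\sum_y\mu_z(y)\psi(V(y))\le\psi(V(z))-\frac{\varepsilon\sigma(z)}{2N}.$$
On the other hand, (2) gives
$$\sum_y\big(Q(z,y)-\mu_z(y)\big)\big(\psi(V(y))-\psi(V(z))\big)\le\frac{\varepsilon\sigma(z)}{2N}.$$
Adding the two inequalities yields $\sum_yQ(z,y)\psi(V(y))\le\psi(V(z))$. This also holds at $\mathbf 0$ and $\mathbf 1$, which are absorbing for $Q$ by (2). Therefore, for every $j$,
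$$Q^j(z,\mathbf 1)\le\sum_yQ^j(z,y)V(y)\le\psi(V(z))+\varepsilon\le V(z)+\varepsilon.\qquad\blacksquare$$

Note that (3) measures the movement of a martingale by the drift of its distance from a fixed level. This device is borrowed from Tanaka's formula for local time [15].

### B. The Compressed Process

A *schedule* is a Markov chain $\xi_k$ on a finite set $\Xi$. It is observed by the decision maker and evolves independently of the system and the actions. For use in Section IV, we allow the chain to be killed, after which no costs are incurred.

The value $\xi_k$ determines a set of at most $m+1$ ages in $\{0,\dots,D\}$, which contains 0. Here $m,D\ge1$, and we may assume $m\le D$. For each such age $u$, we call stage $k-u$ a *mark* at stage $k$. We require that every mark at stage $k+1$, other than $k+1$ itself, was a mark at stage $k$. The oldest mark, $\kappa_k$, is then nondecreasing in $k$. The interval between two consecutive marks is a *segment*.

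Let $W_\gamma$ be the optimal cost of a decision maker who at stage $k$ knows $\xi_0,\dots,\xi_k$, all past actions, and all states $s_i$ with $i\le\kappa_k$. For $i<0$ we put $s_i=s_0$ and let $a_i$ be a dummy action with the identity matrix. Write $M_{i,j}=P_{a_i}\cdots P_{a_{j-1}}$, with $M_{i,i}$ the identity.

Given this information, the unobserved states form a Markov chain that starts at $s_{\kappa_k}$ and has the matrices of the pending actions. This is so because those actions were chosen without seeing these states. Thus, as in [2], the problem is an MDP with state $(\xi_k,s_{\kappa_k},a_{\kappa_k},\dots,a_{k-1})$. The current system state has as its law row $s_{\kappa_k}$ of $M_{\kappa_k,k}$. Given $\xi_{k+1}$, the next known state has as its law the same row of $M_{\kappa_k,\kappa_{k+1}}$.

Now fix $0<\varepsilon\le1$, and put
$$N=|\Xi|\,n\,(10mD\Lambda)^{n^2m},\qquad \delta=1/\lceil100ND^2/\varepsilon\rceil. \tag{4}$$
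To *round* a matrix is to replace each positive entry by the largest integer power of $1+\delta$ that does not exceed it.

The state of the *compressed process* consists of $\xi_k$, $s_{\kappa_k}$, and one stored matrix for each segment. Initially, the stored matrices are identities. Once $a_k$ and $\xi_{k+1}$ are known, they are updated as follows.

1. Append the rounding of $P_{a_k}$, for the segment from $k$ to $k+1$.
2. Discard the matrices of the segments that precede $\kappa_{k+1}$.
3. For each remaining mark that disappears, oldest first, replace the two adjacent matrices by their rounded product.

By induction on the merges, the matrix $\hat M$ stored for a segment from $i$ to $j$ satisfies, entry by entry,
$$(1+\delta)^{-(2(j-i)-1)}M_{i,j}\le\hat M\le M_{i,j}. \tag{5}$$

The transitions and costs of the compressed process use the two rows described above, with each true product replaced by the product of the stored matrices available after step 1. Each row is normalized to sum to 1. The cost of action $a$ is the mean of $g(\cdot,a)$ under the resulting law of the current state.

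*Lemma 2:* The compressed process has at most
$$(2D\Lambda)^{O(n^4m^2)}\,(|\Xi|/\varepsilon)^{O(n^2m)} \tag{6}$$
states. For every $0<\gamma<1$, each of its optimal policies $\hat\pi$ satisfies $J_\gamma(\hat\pi)\le W_\gamma+\varepsilon$. If the schedule is never killed, this also holds for $\gamma=1$.

*Proof:* An entry of a true segment matrix is either 0 or in $[p^D,1]$. By (5) and $\ln(1+\delta)\ge\delta/2$, a stored entry takes at most
$$2+2D+2D\ln(1/p)/\delta\le2D\Lambda/\delta$$
values. There are therefore at most $|\Xi|\,n\,(2D\Lambda/\delta)^{n^2m}$ states, which gives (6).

Fix $\gamma<1$. Let $Z$ consist of all tuples made of a schedule state, a known system state, a word of pending actions, and rounded matrices satisfying (5). This set is finite and closed under the update. We define two terminating MDPs on it.

In the *true* MDP, action $a$ ends the process with probability $1-\gamma$. In that event, the process goes to $\mathbf 1$ with probability equal to the conditional mean of $g(s_k,a)$, and otherwise to $\mathbf 0$. With probability $\gamma$, the schedule moves, the next known state is drawn, and the tuple is updated. Killing leads to $\mathbf 0$. The probability of absorption at $\mathbf 1$ is exactly $J_\gamma$, so the optimal value $V$ equals $W_\gamma$ at the initial tuple.

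The *rounded* MDP is defined in the same way from the normalized stored products. Its probabilities do not depend on the word of pending actions. Hence $\hat\pi$ is optimal for it. Denote its optimal value by $\hat V$.

The *record* of a run is the sequence of pairs $(\xi_j,s_{\kappa_j})$, $1\le j\le D$, cut short by the absorbing state if one is reached. Every product used in a single stage spans at most $D+1\le2D$ stages. By (5), its normalized rows are within a factor $e^{4\delta D}$ of the true rows, entry by entry. The same is then true of the means of $g$ and of $1-g$. Consequently, for any initial tuple and any deterministic policy, the probabilities of a record in the two MDPs are within a factor
$$e^{4\delta D^2}\le e^{\varepsilon/(25N)} \tag{7}$$
of each other.

Put two tuples in the same class if they have the same schedule state, the same known state, and the same value of $\lfloor10m\ln(1/x)\rfloor$ for each entry $x$ of each true segment matrix. This value is $\infty$ when $x=0$. There are at most $N$ classes. Within a class, corresponding entries are within a factor $e^{1/(10m)}$ of each other.

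We now verify (1) for both MDPs, with $T=D$. Let $\pi$ be the optimal policy under consideration, and let $z$ and $z'$ share a class. Starting from $z'$, select at each stage the action that $\pi$ would select had the record so far been produced from $z$. We make two observations.

First, a given record leads from $z$ and from $z'$ to the same final state. This is clear if the record ends in absorption. Otherwise $\kappa_D\ge0$, so all pending actions are new. The left end of each surviving segment has been a mark ever since that stage occurred. The matrix of the segment was therefore computed from new actions alone, by merges that the record determines.

Second, consider the true probability of a given record. Apart from factors due to $\gamma$ and the schedule, it is the product of the entries
$$M_{\kappa_{j-1},\kappa_j}(s_{\kappa_{j-1}},s_{\kappa_j}).$$
If the run ends through discounting at stage $t$, there is one more factor, a nonnegative combination of entries of $M_{\kappa_t,t}$. These time intervals do not overlap, and each negative endpoint is a mark at stage 0. So the probability is a polynomial of degree at most $m$ in the entries of the initial true segment matrices. Its coefficients are nonnegative and are the same for $z$ and $z'$. Its values for $z$ and $z'$ are thus within a factor $e^{0.1}$.

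In the rounded MDP, two applications of (7) increase this factor to at most $e^{0.18}<5/4$. Summing over the records that lead to a given final state proves (1) in both cases.

Since $e^{\varepsilon/(25N)}-1\le\varepsilon/(8N)$, the bound (7) also gives (2), with $\varepsilon/2$ in place of $\varepsilon$, when $Q$ is the $D$-stage matrix of the same policy in the other MDP. Applying Lemma 1 to the true MDP gives $\hat V\le V+\varepsilon/2$. Applying it to the rounded MDP and $\hat\pi$ gives, at the initial tuple,
$$J_\gamma(\hat\pi)\le\hat V+\varepsilon/2\le W_\gamma+\varepsilon .$$

Finally, suppose that there is no killing and that $\hat\pi$ is Blackwell optimal. Under $\hat\pi$, the closed loop is a finite Markov chain, so $J_\gamma(\hat\pi)\to J_1(\hat\pi)$ as $\gamma\to1$. Every policy $\pi$ satisfies the Abelian inequality $\limsup_{\gamma\to1}J_\gamma(\pi)\le J_1(\pi)$ [1]. Passing to the limit proves the claim for $\gamma=1$. ■

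Note that the proof applies to every initial tuple in $Z$. Note also that the reduction is constructive. The reachable compressed states can be enumerated using the update rule. For rational data, an optimal policy is then found in time polynomial in (6) and the input length, by linear programming for $\gamma<1$ and by the reduction in [16] for $\gamma=1$.

## III. Constant Delays

### A. No Action Delays

Suppose that $s_i$ is reported at stage $i+d$, where $d\ge1$, and let $V_\gamma(d)$ be the optimal cost. Choose an integer $0\le\ell\le d$, and put
$$L=\ell+1,\qquad r=\lceil d/L\rceil .$$
The decision maker will use only every $L$th report.

Specifically, let $\kappa_k$ be the largest multiple of $L$ that does not exceed $k-d$. The marks at stage $k$ are $k$ and the multiples of $L$ between $\kappa_k$ and $k$. Then
$$d\le k-\kappa_k\le d+\ell .$$
This is a schedule with $\xi_k=k\bmod L$, $D=2d$, and $m=r+1$.

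Whenever $\kappa_k$ changes, it equals $k-d$, so the required state has just been reported. The compressed process is therefore a reduced process for delay $d$. Moreover, a decision maker with delay $d+\ell$ knows no state after $\kappa_k$. Hence $W_\gamma\le V_\gamma(d+\ell)$.

### B. Action Delays

Now let the observation delay be $d_o$ and the action delay be $d_a$, with $d=d_o+d_a$. The first $d_a$ actions to take effect are prescribed. As in [3], [4], index each action by the stage at which it takes effect. The action of stage $k$ is then chosen from the states up to stage $k-d$.

Move the time origin to the first stage whose action is free. The earlier costs are the same for all policies. The remaining problem is that of Section III-A, except that the last $d_a$ dummy actions are replaced by the prescribed ones. We initialize each stored matrix to the rounding of its true product, which gives a tuple in $Z$.

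Let $V_\gamma(d+\ell)$ now refer to observation delay $d_o+\ell$ and action delay $d_a$. Lemma 2 yields the following.

*Result 1:* Consider any finite MDP with constant total delay $d\ge1$. Let $0\le\ell\le d$, $r=\lceil d/(\ell+1)\rceil$, and $0<\varepsilon\le1$. There is a reduced process with at most
$$(2d\Lambda/\varepsilon)^{O(n^4r^2)}$$
states, whose states and transitions depend on neither $\gamma$ nor $g$, such that for every $0<\gamma\le1$ its optimal policies satisfy
$$J_\gamma(\hat\pi)\le V_\gamma(d+\ell)+\varepsilon .$$

For $\ell=\lfloor\eta d\rfloor$, with $0<\eta\le1$, the size is a polynomial of degree $O(n^4/\eta^2)$ in $d$, $\Lambda$, and $1/\varepsilon$. This should be compared with the $n|A|^d$ states of the exact reduction. For a fixed MDP and fixed $\varepsilon$, the size is already $2^{o(d)}$ when $\ell/\sqrt{d\log d}\to\infty$.

### C. Comparison at the Same Delay

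In two cases, the benchmark can be $V_\gamma(d)$ itself. Both are stated for observation delays.

*Corollary 1:* Fix any finite MDP and initial state. The policies $\hat\pi_d$ given by Result 1 for $\gamma=1$, $\ell=d$, and $\varepsilon=1/d$ use $(2d\Lambda)^{O(n^4)}$ states, and
$$J_1(\hat\pi_d)-V_1(d)\to0\qquad\text{as }d\to\infty .$$
Hence, for each $\varepsilon>0$, there is a constant $C_0$, depending on the MDP and $\varepsilon$, such that at every delay $d\ge1$ a reduced process with at most $C_0\,d^{O(n^4)}$ states yields average cost at most $V_1(d)+\varepsilon$.

*Proof:* Here $r=1$. The sequence $V_1(d)$ is nondecreasing and bounded, so it converges. The excess cost is at most $V_1(2d)-V_1(d)+1/d$, which tends to 0. At the finitely many delays where this exceeds $\varepsilon$, use the exact reduction. ■

Note that no unichain or communicating assumption is made. The proof does not, however, give a bound on $C_0$.

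*Corollary 2:* Suppose that the system can be paused, i.e., that some action, of arbitrary cost, has the identity as its transition matrix. For every $d\ge1$ and $0<\varepsilon\le1$, there is a reduced process with $(2d\Lambda/\varepsilon)^{O(n^4/\varepsilon^2)}$ states whose optimal policies satisfy $J_\gamma(\hat\pi)\le V_\gamma(d)+2\varepsilon$, for every $0<\gamma\le1$.

*Proof:* Take $\ell=\lfloor\varepsilon d\rfloor$. It suffices to show that $V_\gamma(d+\ell)\le V_\gamma(d)+\varepsilon$.

Let $\gamma<1$. Run an optimal policy for delay $d$, but take its $k$th action at stage $t_k=k+\lfloor k\ell/d\rfloor$, and pause at all other stages. Since $t_k-t_{k-d}=d+\ell$ for $k\ge d$, this can be done with delay $d+\ell$. Since $t_k\ge k$, the original actions contribute at most $V_\gamma(d)$.

The number $b_t$ of pauses in stages $0,\dots,t$ is at most $(t+1)\ell/(d+\ell)\le\varepsilon(t+1)$. The pauses therefore contribute at most $(1-\gamma)^2\sum_t\gamma^tb_t\le\varepsilon$. The case $\gamma=1$ follows by taking limits in the finite augmented MDPs. ■

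## IV. Random Delays

We now assume that states are reported in order, and that at stage $k$ the states up to stage $k-o_k$ have arrived. The *backlog* $o_k$ satisfies $0\le o_k\le D$ and $o_{k+1}\le o_k+1$, where $D\ge1$. It is a function of an observed Markov chain $x_k$ on a finite set $X$, which evolves independently of the system and the actions.

For $0<\eta\le1$, let $V^\eta_\gamma$ be the optimal cost when every backlog is stretched by the factor $1+\eta$. That is, at stage $k$ the competing decision maker knows $x_0,\dots,x_k$ and the states $s_i$ with
$$i\le\max_{0\le j\le k}\,\big(j-(1+\eta)o_j\big).$$
We seek schedules that contain $x_k$, have few marks, and satisfy
$$o_k\le k-\kappa_k\le(1+\eta)o_k. \tag{8}$$
The first inequality says that $s_{\kappa_k}$ has arrived. The second bounds all ages by $2D$. Since $\kappa_k$ is nondecreasing, it also gives $W_\gamma\le V_\gamma^\eta$.

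### A. Serial Delays

In the model of [4], the gaps between successive reports are independent and identically distributed on $\{1,\dots,G\}$. Random action delays are handled there by adding them to the gaps, so under that convention they only change the gap distribution and $G$.

The backlog starts at 0, and at each stage it either stays the same or grows by 1. When it would exceed $D$, the system is frozen at no cost until all reports have arrived. The process then restarts with backlog 0.

We count only the stages at which the system is not frozen. Let $x_k$ consist of the backlog and the time since the last report, so that $|X|\le(D+1)G$. A freeze of duration $F$ multiplies all later costs by $\gamma^F$, and $F$ has no other effect on the future. The freeze is thus equivalent to killing the chain with probability $1-E[\gamma^F\mid x_k]$. The competing decision maker experiences the same freezes.

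Let $i_0$ be the most recent start or restart, and select the stages
$$i_{j+1}=i_j+1+\lfloor\eta\,o_{i_j}\rfloor .$$
Let $\kappa_k$ be the latest selected stage that does not exceed $k-o_k$. The marks are $k$ and the selected stages between $\kappa_k$ and $k$. The oldest mark changes only when a selected state is reported. If $\kappa_k=i_j$, then
$$k-o_k-i_j\le\eta\,o_{i_j}\le\eta\,o_k,$$
because the backlog does not decrease between restarts. This proves (8).

To count the marks, let $k-o_k<i\le k$. The number of reports in stages $i+1,\dots,k$ is
$$(k-o_k)-(i-o_i)<o_i .$$
Any $G$ consecutive stages contain a report, so $k-i<Go_i$. It follows that $o_k\le o_i+k-i<(G+1)o_i$. The selected stages in this range are therefore more than $\eta o_k/(G+1)$ apart, and we may take
$$m=\lceil(G+1)/\eta\rceil+2 .$$
The schedule state consists of $x_k$, the ages of the selected marks, and the time until the next selection. Hence $|\Xi|\le|X|(2D+2)^{m+2}$.

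### B. General Delays

For a general chain $x_k$, the backlog may drop suddenly, so recent marks must be dense. We thin out the marks as they age, in the manner of the exponential histograms of Datar *et al.* [17].

Let $q(u)$ be the largest power of 2 that does not exceed $\max(1,\eta u/2)$. Call a stage $i\le k$ *kept* at stage $k$ if $q(k-i)$ divides $i$. A stage that is no longer kept is never kept again.

Let $\kappa_0$ be the latest kept stage not exceeding $-o_0$. For $k\ge1$, let $\kappa_k$ be the larger of $\kappa_{k-1}$ and the latest kept stage not exceeding $k-o_k$. The marks are $\kappa_k$ and all later kept stages. Every mark other than the current stage was also a mark one stage earlier. If $\kappa_k$ changes, its state has just been reported, since otherwise it would have been eligible at stage $k-1$.

The first inequality in (8) holds because $k-o_k$ is nondecreasing. For the second, put $q_*=q(2o_k)\le\max(1,\eta o_k)$. Some age $u\in\{o_k,\dots,o_k+q_*-1\}$ makes $k-u$ a multiple of $q_*$. As $u\le(1+\eta)o_k\le2o_k$, the number $q(u)$ divides $q_*$. Stage $k-u$ is thus kept, which proves (8).

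At most $4/\eta+1$ ages have $q(u)=1$. For $j\ge1$, the ages with $q(u)=2^j$ lie in an interval of length $2^{j+1}/\eta$, and so account for at most $2/\eta+1$ kept stages. Since $q(2D)\le D$, we get $m=O(\eta^{-1}\log 2D)$. The schedule state is $(x_k,\ k\bmod q(2D),\ k-\kappa_k)$.

Applying Lemma 2 to the two schedules gives our second result.

*Result 2:* Consider any finite MDP with random delays as specified in this section, and let $0<\varepsilon,\eta\le1$. There is a reduced process whose optimal policies satisfy
$$J_\gamma(\hat\pi)\le V_\gamma^\eta+\varepsilon,$$
and whose number of states is at most

1. $(2D\Lambda/\varepsilon)^{O(n^4G^2/\eta^2)}$, for serial delays with freezing and any $0<\gamma<1$;
2. $(2D\Lambda|X|/\varepsilon)^{O(n^4\eta^{-2}\log^2 2D)}$, for a general chain $x_k$ and any $0<\gamma\le1$.

Note that the state space used in [4] for serial delays is exponential in $D$. For fixed $n$, $G$, and $\eta$, the first bound is polynomial in $D$.

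## V. A Lower Bound

We now show that the comparison with a longer delay cannot be avoided in general. A *controller* has a finite set of memory values. At each stage it selects an action and a new memory value from its current memory, the new report, the stage number, and fresh random coins. A policy of a reduced process is a controller whose memory is the reduced state.

*Result 3:* There is an absolute constant $c>0$ with the following property. Let $d$ and $\ell\ge0$ be integers with $d/(\ell+1)\ge10^{15}$. There is an MDP with 14 states, 4 actions, and $\Lambda=O(d)$ such that, for $\gamma=1$ and for all $\gamma$ close enough to 1, every controller with observation delay $d$ and
$$J_\gamma\le V_\gamma(d+\ell)+0.01$$
has at least $2^{cd/(\ell+1)}$ memory values.

The MDP tests, at a random time, whether the controller remembers an action taken about $d$ stages earlier. The test expires quickly, so little is gained by answering late.

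### A. Construction

Put $C=1000$, $L=\ell+1$, and
$$\alpha=\frac1{CL},\quad \nu=\frac1{C^2L},\quad \lambda=\frac1{C^4L},\quad \theta=\frac1{Cd},\quad \rho=\frac{(1-\alpha)^d}{4}.$$
Let $K=4(1-\rho)$. Then $3\le K\le4$ and $(1-\rho)(1-\alpha)^d=K\rho$.

Below, $x,h,b,f,u$ are bits, and $\oplus$ is addition modulo 2. There are two *waiting* states $x$, eight *live* states $(h,b,f)$, two *expired* states $h$, and two absorbing states, *win* and *lose*. The cost is 0 in *win* and 1 elsewhere. The actions are "say $u$" and "claim $u$." The system starts in waiting state 0 and moves as follows.

- In waiting state $x$, "say $u$" leads with probability $\theta$ to the live state $(h,\,u\oplus x,\,0)$, with $h$ uniform. Otherwise the system keeps waiting, and $x$ flips with probability $\lambda$. Any claim leads to *lose*.
- In live state $(h,b,f)$, "say $u$" leads with probability $\alpha$ to the expired state $h$. Otherwise, with probability $\nu$, the flag $f$ is *refreshed*: it becomes 1 if $u=b$ and 0 if not. In the remaining case the state is unchanged.
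- In an expired state, "say $u$" changes nothing.
- In a live or expired state, "claim $u$" with $u\ne h$ leads to *lose*. "Claim $h$" leads to *lose* with probability $\rho$. Otherwise it leads to *win* if the state is live with $f=1$, and to waiting state 0 if not.

All positive transition probabilities are at least $e^{-O(d)}$, so $\Lambda=O(d)$. For every policy, $J_\gamma\ge1-\Pr(\text{win})$, with equality for $\gamma=1$.

A *round* starts at stage 0 or upon a return to waiting after a claim, and ends with the next claim. We number its stages from 0. It can be generated from the following independent ingredients: an infinite sequence $x_0=0,x_1,\dots$ that flips with probability $\lambda$ at each stage; the last waiting stage $\tau$, with $\Pr(\tau=t)=\theta(1-\theta)^t$; the bit $h$; and coins for expiring, refreshing, and losing.

### B. Proof of Result 3

We first exhibit a good policy for delay $d'=d+\ell$. Let $B=C^3L$. Divide the first $d'$ stages of the round into blocks of lengths between $B$ and $2B$, and repeat this division with period $d'$. Let $u_t$ denote the bit said at stage $t$.

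Say 0 during the first $d'$ stages. Throughout a block that starts at stage $t+d'$, say $u_t\oplus x_t$. When the first live state is reported, at stage $\tau+1+d'$, claim $h$.

Let $t$ be the start of the block containing $\tau$. With probability at least $1-2B\lambda=1-2/C$, we have $x_\tau=x_t$. In that case the policy says $b$ at all stages from $t+d'$ to $\tau+d'$. Given the block, each value of $\tau-t$ has probability at most $2/B$. The probability that no refreshing coin succeeds in those stages is therefore at most $2/(B\nu)=2/C$.

Thus each round is lost with probability $\rho$, and is won with probability at least
$$(1-\rho)(1-\alpha)^{d+\ell}(1-4/C)\ge0.99K\rho .$$
The rounds are independent and identically distributed, so
$$V_1(d+\ell)\le\frac1{1+0.99K}. \tag{9}$$

Now put $R=C^4L$ and $w=\lfloor d/(2R)\rfloor\ge500$. Consider a controller for delay $d$ with at most $2^{w/10}$ memory values. Fix a round and condition on everything that precedes it, including the states not yet reported.

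Let $u_t$ be the bit in the action that the controller would select at stage $t$ if the reports of this round were $x_0,x_1,\dots$ forever. These are its actual selections up to stage $\tau+d$ or its first claim, whichever comes first. The bit $u_t$ depends only on the controller's coins and on the $x_i$ with $i\le t-d$.

Let $U$ be an independent random variable with $\Pr(U=j)$ proportional to $(1-\nu)^j$ for integers $0\le j\le d/8$. Put
$$e_t=\Pr(u_{t+d-U}\ne u_t\oplus x_t).$$
We will show, by the usual entropy argument for one-way communication, that
$$E[e_\tau]>0.12. \tag{10}$$

Let $I$ be an interval of $wR\le d/2$ stages, and let $U_1,U_2$ be independent copies of $U$. For $t\in I$, put $t'=t+d-U_1$ and $t''=t'+d-U_2$, and estimate $x_t$ by
$$\hat x_t=u_t\oplus x_{t'}\oplus u_{t''}.$$
The estimate is right whenever $u_{t'}=u_t\oplus x_t$ and $u_{t''}=u_{t'}\oplus x_{t'}$. Its error probability is thus at most $e_t+E[e_{t+d-U}]$.

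Let $Y$ consist of the bits $x_i$ with $i\notin I$, the controller's coins, $U_1$, and $U_2$. Let $\zeta$ be the memory, in the hypothetical run, at the start of stage $\max I+1+d$. We have
$$t-d<\min I,\qquad t'>\max I,\qquad t''\ge\max I+1+d .$$
So every $\hat x_t$ is a function of $(Y,\zeta)$.

Let $\mathbf x$ consist of the $w$ bits $x_t$ with $t\in I$ in one residue class modulo $R$. Over $R$ stages, the bit changes with probability
$$\tfrac12\big(1-(1-2/R)^R\big)\in[0.43,\,0.5].$$
Given the bits before $I$, the entropy of $\mathbf x$ is therefore at least $0.98(w-1)$ bits. By the Markov property, the bits after $I$ reveal at most one more bit about $\mathbf x$. The memory reveals at most $w/10$ bits. Hence
$$H(\mathbf x\mid Y,\zeta)\ge0.98(w-1)-1-w/10\ge0.87w .$$
The binary entropy of $1/4$ is below $0.82$. By Fano's inequality and concavity, the estimates of these $w$ bits have mean error probability at least $1/4$. Summing over the residue classes gives
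$$\sum_{t\in I}\big(e_t+E[e_{t+d-U}]\big)\ge|I|/4 .$$

Now tile the nonnegative integers by such intervals and weight stage $t$ by $\Pr(\tau=t)$. Over $d$ stages, these weights shrink by a factor no smaller than $1-1/C$. We obtain
$$\frac{2E[e_\tau]}{1-1/C}\ge\frac{1-1/C}{4},$$
which proves (10).

Call a claim *early* if it is made at or before stage $\tau+d$, and *late* otherwise. A late claim can win only if the state is still live at stage $\tau+1+d$ and the losing coin does not come up. These coin events have joint probability $K\rho$. In addition, either the flag must be 1 at stage $\tau+1+d$, or a later refresh must occur before expiry. We bound both possibilities using only the other ingredients, which are independent of those coin events.

With probability at least $1-e^{-\nu d/8}>0.99$, the last successful refreshing coin up to stage $\tau+d$ is at most $d/8$ stages old. Given this, its age has the law of $U$, independently of $\tau$, the bits $x_i$, and the controller's coins. By (10), the first possibility has probability at most $1-0.99\cdot0.12<0.89$. The second has probability at most $\nu/\alpha=0.001$. So the round is won by a late claim with probability at most $0.9K\rho$.

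Let $\beta$ be the probability of an early claim. Such a claim is independent of $h$, and so loses with probability at least $1/2$. Call the round a *failure* if it is lost or never ends. Then
$$\Pr(\text{round is won})\le\beta/2+0.9K\rho,$$
$$\Pr(\text{failure})\ge\beta/2+(1-\beta)\rho\ge\beta/4+\rho .$$
Since $0.9K\ge2$, the first probability is at most $0.9K$ times the second, whatever preceded the round. Summing over rounds gives $\Pr(\text{win})\le0.9K\,(1-\Pr(\text{win}))$. Thus, for every $\gamma$,
$$J_\gamma\ge\frac1{1+0.9K}. \tag{11}$$

For $3\le K\le4$, the right sides of (11) and (9) differ by at least $0.27/25>0.01$. Also, $V_\gamma(d+\ell)\to V_1(d+\ell)$ as $\gamma\to1$, because the augmented MDP is finite. A controller as in the statement therefore has more than $2^{w/10}$ memory values. Since $w\ge d/(4C^4L)$, the proof is complete. ■

Note that, with $\ell=0$, Result 3 shows that the exponential growth in [4] is necessary in the worst case, even for a constant error and 14 system states. It also rules out polynomial size whenever $\ell=o(d/\log d)$. There is no conflict with Corollary 1, because the MDP here depends on $d$.

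Note also that the controller may use a clock. The sufficiency of nonstationary Markov policies asserted in [18] therefore does not hold in the model considered here.

## VI. Summary

We considered how far the augmented state space of an MDP with delays can be compressed when the number of system states is fixed. Pending actions were replaced by a few rounded matrix products. A perturbation bound based on coarse classes showed that the required precision does not depend on the horizon.

For constant delays, the governing quantity is $r=\lceil d/(\ell+1)\rceil$, where $\ell$ is the extra delay given to the competitor. For fixed $n\ge14$, error $0.01$, $\Lambda=O(d)$, and large $r$, the logarithm of the worst-case size lies between $\Omega(r)$ and $O(r^2\log d)$. No extra delay is needed for the average cost of a fixed MDP, or when the system can be paused. Similar upper bounds hold for bounded, in-order random delays driven by an observed Markov chain that is independent of the system.

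The exponents are too large for direct numerical use, and the gap between $r$ and $r^2$ remains open. Delays that depend on the system state, and reports that arrive out of order, are not covered.
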